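\documentclass[a4paper, reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\defi}[1]{\textit{#1}}

\title[On the role of the empty set in the $k$-point bound]{On the role of the
  empty set in the $k$-point bound for topological packing graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2010]{52C17, 90C22}


\begin{document}

\begin{abstract}
  The $k$-point bound for the independence number of a compact topological
  packing graph has two forms: the original one of de Laat, Machado, Oliveira,
  and Vallentin, and a variant that includes the empty set, for which Bekker
  and Oliveira proved convergence.  We show that they differ for
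  every~$k \geq 3$, that their ratio never exceeds~$4/3$, and that its supremum
  over all such graphs is~$1 + (1/2 + o(1)) (\ln k)/k$ as~$k \to \infty$.  The
  lower bounds come from finite graphs on which the variant is already exact.
\end{abstract}

\maketitle


\section{Introduction}

De Laat, Machado, Oliveira, and Vallentin~\cite{LMOV}, building on work of
Gvozdenović, Laurent, and Vallentin~\cite{GLV}, defined the \defi{$k$-point
bound}, a semidefinite programming bound for the independence
number~$\alpha(G)$ of a \defi{compact topological packing graph}~$G$.  This is a
graph on a compact Hausdorff space in which each finite clique has an open
neighborhood that is again a clique.  We write~$\Delta_k^\circ(G)$ for their
bound.

Bekker and Oliveira~\cite{BO} modified the bound by giving the empty set a
variable, which they use for normalization.  They proved that the resulting
bound~$\Delta_k(G)$ equals~$\alpha(G)$ once~$k \geq \alpha(G) + 2$; see also
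Bekker's thesis~\cite[Theorem~7.9]{Bekker}.  They point out that their proof
needs the empty set, and they suggest that the modification makes the bound
stronger~\cite[\S3]{BO}.  Related modifications had appeared for three points.
Laurent~\cite{Laurent} strengthened Schrijver's bound for binary codes by adding
a row and a column for the empty set, and found numerical improvements.  The
bound of Bachoc and Vallentin~\cite{BV} for spherical codes differs
from~$\Delta_3^\circ$ by one~$2 \times 2$ matrix variable~\cite[\S4.2]{LMOV}.

This note confirms the suggestion of Bekker and Oliveira and determines,
for large~$k$, how much the empty set can gain (see Theorem~\ref{thm:main}
below).  If~$\rho_k$ is the supremum of~$\Delta_k^\circ(G) / \Delta_k(G)$ over
all nonempty compact topological packing graphs, then~$1 < \rho_k \leq 4/3$ for
every~$k \geq 3$, and
\[
  \rho_k = 1 + \frac{\ln k}{2k} + O\biggl(\frac{\ln \ln k}{k}\biggr)
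  \qquad\text{as~$k \to \infty$.}
\]
The lower bounds hold even among finite graphs with~$\Delta_k(G) = \alpha(G)$.
So exactness does not pass from the modified bound to the original one at the
same level.  It does pass to the next level, and in particular the original bound
converges too.  The examples are very large and have no geometric origin, and we
do not find the exact value of~$\rho_k$ for any fixed~$k \geq 3$.


\section{Preliminaries}

\subsection{Polynomials on independent sets}

Let~$G = (V, E)$ be a nonempty compact topological packing graph; finite graphs
carry the discrete topology.  We write~$\Ical_k$ and~$\Ical_{=k}$ for the spaces
of independent sets with at most~$k$ and exactly~$k$ elements, topologized as
in~\cite[\S2.2]{BO}.  The space~$\Ical_k$ is compact, and each~$\Ical_{=r}$
with~$r \leq k$ is open and closed in it~\cite[\S2]{LV}.  Measures are finite
Radon measures.

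For independent sets~$I$ and~$A$, let~$x_I(A)$ be~$1$ if~$I \subseteq A$ and~$0$
otherwise, and write~$x_v = x_{\{v\}}$.  A \defi{polynomial} of degree at
most~$k$ is a function on independent sets of the form
\[
  p = \sum_{I \in \Ical_k} p_I x_I,\qquad\text{with~$I \mapsto p_I$ continuous.}
\]
At each~$A$ the sum is finite, and~$p$ determines its coefficients by Möbius
inversion.  Let~$\Pcal_k$ be the space of these polynomials,~$\Pcal_k^\circ$ the
subspace where~$p(\emptyset) = 0$, and~$\Pcal_k^+$ the cone where all
coefficients are nonnegative.  For~$f \in C(V)$ put~$\ell_f = \sum_v f(v) x_v$.
We write~$N = \ell_1$, so that~$N(A) = |A|$,
and~$(p)_t = p (p-1) \cdots (p-t+1)$.

Summing a continuous function over tuples of subsets of~$I$ gives a continuous
function of~$I$, by the argument of~\cite[Theorem~3.1]{BO}.  This shows
that~$\Pcal_k \Pcal_d \subseteq \Pcal_{k+d}$, and it accounts for the continuity
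of all similar sums below.

The sets~$K^2$, with~$K$ an open clique, cover the diagonal of~$V^2$.  So there
is a continuous~$u\colon V^2 \to [0,1]$ that is~$1$ on the diagonal and~$0$ on
pairs of distinct nonadjacent vertices.  Put~$u_Q(v) = \sum_{q \in Q} u(v, q)$.
On any independent set containing~$Q$, this is the indicator function of~$Q$.

\subsection{A cone of nonnegative polynomials}

Let~$k \geq 2$.  A continuous
function~$F\colon \Ical_1^2 \times \Ical_{k-2} \to \R$ is \defi{positive}
if~$F(\cdot, \cdot, Q)$ is a positive-semidefinite kernel for each~$Q$.  We view
this kernel as a bilinear form~$F_Q$ on the vector space with
basis~$(e_S)_{S \in \Ical_1}$ and write~$F_Q[a] = F_Q(a, a)$.
With~$e(A) = e_\emptyset + \sum_{v \in A} e_v$, define the polynomial
\[
  P_F(A) = \sum_{Q \subseteq A,\ |Q| \leq k-2} F_Q[e(A)].
\]
Its coefficient function is the one called~$B_k F$ in~\cite{BO}.
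Let~$\Sigma_k = \Sigma_k(G)$ be the cone of all polynomials~$P_F + p$ with~$F$
positive and~$p \in \Pcal_k^+$.  If~$G$ is finite, then~$\Sigma_k$ is generated
by the~$x_I$ with~$|I| \leq k$ and the~$x_Q \ell^2$ with~$|Q| \leq k-2$
and~$\ell \in \Pcal_1$.

\begin{lemma}\label{lem:cone}
  Let~$k \geq 2$ and~$d \geq 0$.
  \begin{enumerate}
  \item[(i)] We have~$\Pcal_d^+ \Sigma_k \subseteq \Sigma_{k+d}$.  In
    particular,~$p \ell^2 \in \Sigma_k$ for~$p \in \Pcal_{k-2}^+$
    and~$\ell \in \Pcal_1$.

  \item[(ii)] Let~$\theta\colon V \to [0,1]$ and~$h\colon V \to [0, \infty)$ be
    continuous, and put~$H = 1 + \ell_h$
    and~$\theta^I = \prod_{v \in I} \theta(v)$.  The map
    \[
      \Gamma p = \sum_{I \in \Ical_k} p_I \theta^I x_I H^{k - |I|}
    \]
    sends~$\Sigma_k$ into~$\Sigma_k$ and~$\Pcal_k^\circ$ into~$\Pcal_k^\circ$.
  \end{enumerate}
\end{lemma}

\begin{proof}
For~(i), note that~$p P_F = P_{F'}$ with~$F'_J = \sum_{I \cup Q = J} p_I F_Q$.

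In~(ii), the map clearly preserves~$\Pcal_k^+$ and~$\Pcal_k^\circ$.  It remains
to treat~$P_F$, and we may assume that~$F_Q = 0$ unless~$|Q| = t$.
Expand~$F_Q[e(Q) + \sum_{v \notin Q} x_v e_v]$ using~$x_v^2 = x_v$.  This shows
that~$\Gamma P_F$ is~$H^{k-2-t}$ times
\[
  \sum_{|Q| = t} \theta^Q x_Q \biggl( F_Q\Bigl[H e(Q) + \sum_{v \notin Q}
  \theta(v) x_v e_v\Bigr] + \sum_{v \notin Q} F_Q[e_v] \theta(v) (H - \theta(v))
  x_v \biggr).
\]
The second terms add up to an element of~$\Pcal_{t+2}^+$.  The first terms add up
to~$P_{F'}$, where~$F'(S, T, Q) = \theta^Q F_Q(a_S, a_T)$
with~$a_\emptyset = e(Q)$ and~$a_v = h(v) e(Q) + \theta(v) (1 - u_Q(v)) e_v$.
Since~$F'$ is positive, the displayed polynomial is in~$\Sigma_{t+2}$, and~(i)
finishes the proof.
\end{proof}


\section{The two $k$-point bounds}

A nonnegative measure~$\nu$ on~$\Ical_k$ is the same thing as a linear
functional~$L(p) = \int p_I\, d\nu(I)$ on~$\Pcal_k$ that is nonnegative
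on~$\Pcal_k^+$.  Thus the bound of Bekker and Oliveira is
\[
  \Delta_k(G) = \sup\{\, L(N) : \text{$L\colon \Pcal_k \to \R$ linear,
    $L \geq 0$ on~$\Sigma_k$, $L(1) = 1$}\,\}.
\]

The original bound~\cite[\S2]{LMOV} maximizes~$1 + 2\nu(\Ical_{=2})$ over
nonnegative measures~$\nu$ on~$\Ical_k \setminus \{\emptyset\}$
with~$\nu(\Ical_{=1}) = 1$.  It requires~$L(P_F) \geq 0$ for those positive~$F$
that vanish whenever one of the first two arguments is empty.

These~$F$ already give every~$P_F$ with~$P_F(\emptyset) = 0$.  Indeed, in that
case~$F_\emptyset(e_\emptyset, \cdot)$ vanishes.  For~$Q \neq \emptyset$ we can
replace~$F_Q$ by the kernel~$(v, w) \mapsto F_Q(a_v, a_w)$ on~$V$,
where~$a_v = e_v + |Q|^{-1} u_Q(v) e_\emptyset$, without changing~$P_F$.  So
if~$\Lcal_k$ is the cone of linear functionals on~$\Pcal_k^\circ$ that are
nonnegative on~$\Sigma_k \cap \Pcal_k^\circ$, then the original bound is
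\[
  \Delta_k^\circ(G) = \sup\{\, L(N^2) : L \in \Lcal_k,\ L(N) = 1\,\}.
\]

\begin{theorem}\label{thm:main}
  Let~$k \geq 3$.
  \begin{enumerate}
  \item[(i)] Every nonempty compact topological packing graph~$G$
    satisfies~$\Delta_k^\circ(G) \leq \frac{4}{3} \Delta_k(G)$.  If~$k \geq 5$,
    then also
    \[
      \Delta_k^\circ(G) \leq \frac{k-1}{k-4}\, (k-2)^{1/(2k-2)}\, \Delta_k(G).
    \]

  \item[(ii)] There is a finite graph~$G$
    with~$\alpha(G) = \Delta_k(G) < \Delta_k^\circ(G)$.

  \item[(iii)] There is an absolute constant~$c$ such that, if~$k$ is large
    enough, some finite graph~$G$ satisfies
    \[
      \Delta_k(G) = \alpha(G)\qquad\text{and}\qquad
      \Delta_k^\circ(G) \geq \Bigl(1 + \frac{\ln k}{2k} - c\, \frac{\ln \ln
        k}{k}\Bigr) \alpha(G).
    \]
  \end{enumerate}
\end{theorem}

The second factor in~(i) is~$1 + (\ln k)/(2k) + O(1/k)$, so the theorem gives the
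estimates for~$\rho_k$ stated in the introduction.  We prove~(i)
in~\S\ref{sec:upper} and the other two parts in~\S\ref{sec:lower}.

\subsection{Interlacing and convergence}

The basic comparison between the two hierarchies uses~$2 \times 2$ minors of
moments of~$N$, much as in~\cite[\S5]{BO}.

\begin{lemma}\label{lem:chain}
  Let~$d \geq 1$ and let~$m_0, \ldots, m_d \geq 0$
  satisfy~$m_{t+1}^2 \leq m_t (m_{t+1} + m_{t+2})$ for~$0 \leq t \leq d-2$.
  If~$m_d \leq \gamma m_{d-1}$ with~$\gamma \geq 0$,
  then~$m_1 \leq (\gamma + d - 1) m_0$.
\end{lemma}

\begin{proof}
From~$m_{t+2} \leq \gamma' m_{t+1}$ with~$\gamma' \geq 0$ we
get~$m_{t+1} \leq (\gamma' + 1) m_t$.  Apply this~$d - 1$ times.
\end{proof}

In our applications, the hypothesis comes from applying a functional to the
identity
\begin{equation}\label{eq:falling}
  (p)_t (a + p - t)^2 = a^2 (p)_t + 2a (p)_{t+1} + (p)_{t+1} + (p)_{t+2}
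  \qquad(a \in \R).
\end{equation}

\begin{theorem}
  Let~$G$ be a nonempty compact topological packing graph.  For~$k \geq 3$ we
  have~$\Delta_k(G) \leq \Delta_k^\circ(G) \leq \Delta_{k-1}(G)$, and
  for~$k \geq \alpha(G) + 1$ we have~$\Delta_k^\circ(G) = \alpha(G)$.
\end{theorem}

\begin{proof}
Evaluation at an independent set is feasible for~$\Delta_k(G)$, and every
feasible~$L$ has~$L(N^2) \geq L(N)^2$.
So~$\alpha(G) \leq \Delta_k(G) \leq \Delta_k^\circ(G)$ for all~$k \geq 2$.

Now let~$L$ be feasible for~$\Delta_k^\circ(G)$.  If~$k \geq 3$, then by
Lemma~\ref{lem:cone} the functional~$p \mapsto L(Np)$ is feasible
for~$\Delta_{k-1}(G)$, with the same value.  If~$k > d = \alpha(G)$, then the
numbers~$m_t = L((N)_{t+1})$ satisfy the hypotheses of Lemma~\ref{lem:chain}
with~$\gamma = 0$.  So~$L(N^2) = m_0 + m_1 \leq d$.
\end{proof}


\section{Restoring the empty set}\label{sec:upper}

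In this section,~$k \geq 3$ and~$G$ is a nonempty compact topological packing
graph.  We turn an optimal solution of~$\Delta_k^\circ(G)$ into a feasible
solution of~$\Delta_k(G)$.

For~$L \in \Lcal_k$, let~$\mu_L$ be the measure on~$V$
with~$\int f\, d\mu_L = L(\ell_f)$.  A \defi{bordered solution} is a
triple~$(L, b, c)$, with~$L \in \Lcal_k$, with~$b$ a nonnegative measure on~$V$,
and with~$c \geq 0$, such that
\[
  a^2 c + 2a \int f\, db + L(\ell_f^2) \geq 0\qquad\text{for all~$a \in \R$
    and~$f \in C(V)$.}
\]
If~$L$ is given by the measure~$\nu$ and~$\theta\colon V \to [0,1]$ is a Borel
function, let~$L^\theta$ be given by the measure~$\theta^I\, d\nu(I)$.  Note
that~$\mu_{L^\theta} = \theta \mu_L$.

\begin{lemma}\label{lem:border}
  The bordered solutions form a convex cone.  If~$(L, b, c)$ is one of them,
  then:
  \begin{enumerate}
  \item[(i)] so is~$(L^\theta, t \theta b, t^2 c)$, for every~$t \geq 0$ and
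    every Borel~$\theta\colon V \to [0,1]$;

  \item[(ii)] if~$b \geq \mu_L$ and~$c > 0$,
    then~$\Delta_k(G) \geq \mu_L(V) / c$.
  \end{enumerate}
\end{lemma}

\begin{proof}
The first assertion is clear.  If~$\theta$ is continuous,
then~$L^\theta \in \Lcal_k$ by Lemma~\ref{lem:cone} with~$h = 0$, and~(i)
follows from
\[
  L^\theta(\ell_f^2) = L(\ell_{\theta f}^2) + \int \theta (1 - \theta) f^2\,
  d\mu_L \geq L(\ell_{\theta f}^2).
\]
A Borel~$\theta$ is the limit of a sequence of continuous
functions~$V \to [0,1]$, almost everywhere for both~$b$ and the
measure~$Y \mapsto \int |I \cap Y|\, d\nu(I)$.  Dominated convergence then
gives~(i) in general.

For~(ii), let~$L'$ be given by the measure that has mass~$c$ at~$\emptyset$,
equals~$b$ on~$\Ical_{=1}$, and equals~$\nu$ elsewhere.  If~$F$ is positive
and~$F_\emptyset = 0$, then
\[
  L'(P_F) = L(P_F) + \int P_F(\{v\})\, d(b - \mu_L)(v) \geq 0.
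\]
A continuous positive-semidefinite kernel~$F_\emptyset$ is a uniform limit of
sums of continuous positive-semidefinite kernels of rank one, as one sees from a
partition of unity.  So it remains to note that
\[
  L'((a + \ell_f)^2) = a^2 c + 2a \int f\, db + L(\ell_f^2) + \int f^2\, d(b -
  \mu_L) \geq 0.
\]
Hence~$L'/c$ is feasible for~$\Delta_k(G)$, with
value~$b(V)/c \geq \mu_L(V)/c$.
\end{proof}

For the rest of the section write~$\lambda = \Delta_k^\circ(G)$
and~$s = N/\lambda$.

\begin{lemma}\label{lem:optimal}
  There is~$L \in \Lcal_k$ with~$L(s) = L(s^2) = 1$.  For any such~$L$ there is a
  Borel function~$r\colon V \to [0, (k-1)/(k-2)]$ such
  that~$L(s \ell_f) = \int f r\, d\mu_L$ for all~$f \in C(V)$.
\end{lemma}

\begin{proof}
Take a partition of unity~$f_1, \ldots, f_n$ subordinate to a cover of~$V$ by
open cliques.  Then~$\ell_{f_i}^2 = \ell_{f_i^2}$, so
\[
  nN - N^2 = n \sum_i \ell_{f_i - f_i^2} + \sum_{i<j} (\ell_{f_i} -
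  \ell_{f_j})^2 \in \Sigma_2.
\]
Thus~$L(N^{t+1}) \leq n L(N^t)$ for~$L \in \Lcal_k$ and~$1 \leq t < k$.  The
coefficients of~$N^k$ are at least~$1$ on~$\Ical_k \setminus \{\emptyset\}$, so
the feasible measures of~$\Delta_k^\circ(G)$ form a bounded, weak* closed set.
The supremum is therefore finite and attained, and rescaling an optimal solution
gives~$L$.  We also see that~$L'(s^2) \leq L'(s)$ for every~$L' \in \Lcal_k$.

Let~$f \geq 0$ and~$t \geq 0$, and apply this last inequality
to~$L' = L \circ \Gamma$ with~$\theta = 1$ and~$H = 1 + t \ell_f$.  For
every~$g \in C(V)$ we have
\begin{equation}\label{eq:tilt}
  \Gamma \ell_g = H^{k-1} \ell_g\qquad\text{and}\qquad
  \Gamma(\ell_g^2) - H^{k-2} \ell_g^2 = H^{k-2} (H - 1) \ell_{g^2} \in \Pcal_k^+.
\end{equation}
So~$L(H^{k-2} s^2) \leq L(H^{k-1} s)$, with equality at~$t = 0$.  Differentiating
at~$t = 0$ gives~$(k-2) L(s^2 \ell_f) \leq (k-1) L(s \ell_f)$.

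Since~$L(\ell_f (a + s)^2) \geq 0$ for all~$a$, we also
have~$L(s \ell_f)^2 \leq L(\ell_f) L(s^2 \ell_f)$.
Therefore~$0 \leq L(s \ell_f) \leq \frac{k-1}{k-2} L(\ell_f)$, and the
Radon--Nikodym theorem gives~$r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take~$L$ and~$r$ from Lemma~\ref{lem:optimal} and put~$\mu = \mu_L$, so
that~$\mu(V) = \int r\, d\mu = \lambda$.  Since~$L((as + \ell_f)^2) \geq 0$, the
triple~$(L, r\mu, 1)$ is a bordered solution.

For~$0 < t \leq 1$, let~$\theta_t$ be the indicator function of the set
where~$4r^2 t \geq 1$; it vanishes for~$t < 1/16$ because~$r \leq 2$.  Integrate
the bordered solutions~$(L^{\theta_t}, 2t \theta_t r \mu, 4t^2)$ against the
measure~$\frac{1}{2} t^{-3/2}\, dt$ on~$(0, 1]$.  We have
\[
  \int_0^1 \tfrac{1}{2} t^{-3/2} \theta_t\, dt = (2r - 1)_+ = \int_0^1 t^{-1/2} r
  \theta_t\, dt\qquad\text{and}\qquad \int_0^1 2 t^{1/2}\, dt = \tfrac{4}{3}.
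\]
So the result is a bordered solution~$(L_1, \mu_{L_1}, 4/3)$
with~$\mu_{L_1} = (2r-1)_+ \mu$.  By Lemma~\ref{lem:border},
\[
  \Delta_k(G) \geq \tfrac{3}{4} \int (2r - 1)\, d\mu = \tfrac{3}{4} \lambda.
\]

For the second inequality, we first bring the border close to the measure on
singletons.  Put~$\epsilon = (k-2)^{-1/2}$, define~$h > 0$
by~$(1 + h)^{k-1} = 1/\epsilon$, and let~$L' = L \circ \Gamma$ with~$\theta = 1$
and~$H = 1 + hs$.  Write~$\mu' = \mu_{L'}$.  The polynomial~$q = H^{k-2} - 1$
lies in~$\Pcal_{k-2}^+$ and vanishes at~$\emptyset$, so
\[
  L\bigl(q (aH + \ell_f)^2\bigr) + L\bigl((a(1+h)s + \ell_f)^2\bigr) \geq 0.
\]
Together with~\eqref{eq:tilt}, this shows that~$(L', b, c)$ is a bordered
solution, where
\[
  \int f\, db = L(qH\ell_f) + (1+h) L(s \ell_f)\qquad\text{and}\qquad
  c = L(qH^2) + (1+h)^2.
\]
Since~$\int f\, d\mu' = L(qH\ell_f) + L(H\ell_f)$, we
get~$\mu' - b = (1 - r)\mu$.

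Put~$\Phi_0 = 1$ and~$\Phi_t = L(s^t)$ for~$1 \leq t \leq k$.  This sequence is
nondecreasing, because~$\Phi_1 = \Phi_2 = 1$ and~$L(s^t (1-s)^2) \geq 0$
for~$1 \leq t \leq k-2$.  Hence
\[
  \frac{\mu'(V)}{\lambda} = \sum_{t=0}^{k-1} \binom{k-1}{t} h^t \Phi_{t+1} \geq
  \frac{1}{\epsilon}
\]
and
\[
  c = \sum_{t=0}^{k-1} \binom{k-1}{t} h^t (\Phi_t + h \Phi_{t+1}) \leq (1+h)
  \frac{\mu'(V)}{\lambda}.
\]
Let~$g\colon V \to [0,1]$ be the density of~$(\mu' - b)_+$ with respect
to~$\mu'$.  Then~$b \geq (1 - g)\mu'$ and
\[
  \int g\, d\mu' = \int (1-r)_+\, d\mu = \int (r-1)_+\, d\mu \leq \epsilon^2
  \lambda \leq \epsilon^3 \mu'(V).
\]

It remains to remove this defect.  Let~$\psi = 2g/\epsilon$, let~$\theta$ be the
indicator function of the set where~$\psi \leq 1$, and
let~$\theta' = (1 - \psi)_+$.  Apply Lemma~\ref{lem:border}(i) to~$(L', b, c)$
twice, with~$(\theta, 1 + \epsilon)$ and with~$(\theta', 1 - \epsilon)$, and add
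the results.  We get a bordered solution~$(L_2, b_2, 2(1 + \epsilon^2) c)$ with
\[
  \mu_{L_2} = (\theta + \theta') \mu'\qquad\text{and}\qquad
  b_2 = ((1 + \epsilon)\theta + (1 - \epsilon)\theta') b.
\]
Where~$\psi > 1$, both measures vanish.  Where~$\psi \leq 1$,
since~$2g \leq \psi$, we have
\[
  b_2 \geq (2 - \psi + 2g)(1 - g) \mu' \geq (2 - \psi) \mu' = \mu_{L_2}.
\]
Moreover~$\theta + \theta' \geq 2 - 2\psi$,
so~$\mu_{L_2}(V) \geq 2(1 - 2\epsilon^2) \mu'(V)$.  Now
Lemma~\ref{lem:border}(ii) gives
\[
  \Delta_k(G) \geq \frac{1 - 2\epsilon^2}{1 + \epsilon^2} \cdot
  \frac{\lambda}{1 + h} = \frac{k-4}{k-1}\, (k-2)^{-1/(2k-2)}\, \lambda.\qedhere
\]
\end{proof}


\section{Graphs with prescribed constraints}

Since~$\Delta_k^\circ \leq \Delta_{k-1}$, a graph that
separates~$\Delta_k^\circ$ from~$\Delta_k$ needs constraints that first become
visible at level~$k$.  This section gives a way to prescribe such constraints.
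Fix~$k \geq 3$, and write~$I + v$ for~$I \cup \{v\}$, $I - v$
for~$I \setminus \{v\}$, and~$x(U)$ for~$\sum_{v \in U} x_v$.

A \defi{system} consists of a nonempty finite set~$B$, a family of
\defi{forbidden} subsets of~$B$, each with at least two elements, and a family of
\defi{rules}.  A rule is a pair~$(Q, U)$ of disjoint subsets of~$B$
with~$|Q| = k-2$.  We regard~$B$ as a graph without edges.

A feasible solution~$L$ of~$\Delta_k(B)$ is \defi{admissible} if~$L(x_I) = 0$
whenever~$|I| \leq k$ and~$I$ contains a forbidden set, and if
\begin{equation}\label{eq:rule}
  L(x_Q x(U)^2) \leq 2 L(x_Q x(U))\qquad\text{for every rule~$(Q, U)$.}
\end{equation}
A nonnegative measure~$\omega$ on the subsets of~$B$ is \defi{balanced} if no set
in its support contains a forbidden set, and if the
numbers~$y(I) = \int x_I\, d\omega$ satisfy
\begin{equation}\label{eq:balanced}
  \sum_{w \in U - v} y(Q + v + w) \leq y(Q + v)\qquad\text{for every
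    rule~$(Q, U)$ and~$v \in U$.}
\end{equation}

If~$G = (V, E)$ is finite and the fibers of~$\pi\colon V \to B$ are cliques, then
the substitution~$x_v \mapsto x(\pi^{-1}(v))$ maps~$\Sigma_k(B)$
into~$\Sigma_k(G)$ and~$N$ to~$N$.  We denote by~$\pi_* L$ its composition with a
functional~$L$ for~$G$.

\begin{theorem}\label{thm:lift}
  For every system there are a finite graph~$G = (V, E)$ and a
  map~$\pi\colon V \to B$, whose fibers are cliques, with the following
  properties.
  \begin{enumerate}
  \item[(i)] If~$L$ is feasible for~$\Delta_k(G)$, then~$\pi_* L$ is admissible.

  \item[(ii)] If~$\omega$ is balanced, then there is a linear functional~$L$,
    nonnegative on~$\Sigma_k(G)$, such that~$(\pi_* L)(p) = \int p\, d\omega$ for
    all~$p$ of degree at most~$k$.
  \end{enumerate}
\end{theorem}

The graph is the graph of local assignments~\cite{FGLSS} of a set of parity
equations in the style of Tseitin~\cite{Tseitin}.  Checking positivity by
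characters is the method of Grigoriev~\cite{Grigoriev} and
Schoenebeck~\cite{Schoenebeck}; see Tulsiani~\cite{Tulsiani} for its use with
independent sets.

\begin{proof}
We first prove the theorem with the extra hypothesis in~(ii) that
\begin{equation}\label{eq:spread}
  y(I + w) \leq y(I)/2\qquad\text{whenever~$w \notin I$,}
\end{equation}
and we remove this hypothesis at the end.

\smallskip
\noindent\textit{The graph.}
We introduce \defi{checks}~$e$, each with a support~$I_e \subseteq B$.  Each
forbidden set is the support of one check.  Each rule~$R = (Q, U)$ has one check
for each two-element set~$\{p, p'\} \subseteq U$, with support~$Q + p + p'$.

There are two kinds of variables over~$\mathbb{F}_2$.  For each check~$e$ and
each two-element set~$\{v, w\} \subseteq I_e$, there is a variable~$z(e, vw)$
owned by~$v$ and~$w$.  For each rule~$R = (Q, U)$, each~$p \in U$, and
each~$v \in Q + p$, there is a variable~$t(R, p, v)$ owned by~$v$ alone.
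For~$v \in I_e$, the equation of~$v$ at~$e$ is
\begin{equation}\label{eq:parity}
  \sum_{w \in I_e - v} z(e, vw) + g(e, v) = c(e, v).
\end{equation}
Here~$c(e, v)$ is~$1$ for one chosen~$v \in I_e$ and~$0$ for the others.  If~$e$
comes from a forbidden set, then~$g(e, v) = 0$.  If it comes from~$R = (Q, U)$
and~$\{p, p'\}$, then
\[
  g(e, v) = \begin{cases}
    t(R, p, v) + t(R, p', v)&\text{if~$v \in Q$,}\\
    t(R, v, v)&\text{if~$v \in \{p, p'\}$.}
  \end{cases}
\]

A \defi{label} of~$v$ is an assignment to the variables owned by~$v$ that
satisfies the equations of~$v$.  The fiber~$\pi^{-1}(v)$ is the set of labels
of~$v$, and two labels are adjacent if they disagree on a variable.  So the
fibers are cliques.  An independent set with image~$I$ is a \defi{labeling}
of~$I$.

\smallskip
\noindent\textit{Proof of~(i).}
The equations at the check of a forbidden set add up to~$0 = 1$, so forbidden
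sets have no labelings.  The equations at the check of~$R = (Q, U)$
and~$\{p, p'\}$ add up to~$\beta(p) + \beta(p') = 1$,
where~$\beta(p) = \sum_{v \in Q + p} t(R, p, v)$.

Given a labeling~$\hat{Q}$ of~$Q$, the vertices over~$U$ with no neighbor
in~$\hat{Q}$ therefore split into two cliques~$K_0$ and~$K_1$, according to the
value of~$\beta$.  With~$X = x(\pi^{-1}(U))$ we get
\[
  x_{\hat{Q}} (2X - X^2) = x_{\hat{Q}} (x(K_0) - x(K_1))^2 \in \Sigma_k(G).
\]
Summing over~$\hat{Q}$ gives~\eqref{eq:rule}.

\smallskip
\noindent\textit{Proof of~(ii).}
Call a subset of~$B$ \defi{good} if it has at most~$k$ elements and contains no
forbidden set.  Suppose that~$J + v$ is good and~$v \notin J$.  Then no sum of
left-hand sides of~\eqref{eq:parity}, for this~$v$ and a nonempty set~$D$ of
checks, involves only variables owned by elements of~$J$.  Indeed,
each~$e \in D$ would have~$I_e \subseteq J + v$, so~$e$ would come from a rule
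and have support~$J + v$.  Distinct checks of a rule have distinct supports, so
nothing would cancel~$g(e, v)$.  It follows that all labelings of~$J$ extend
to~$J + v$ in the same positive number of ways.

For each good set~$I$, divide the mass~$y(I)$ equally among the labelings of~$I$.
This defines a functional~$L$ with the required image~$\pi_* L$.  We must show
that~$L(x_{\hat{Q}} \ell^2) \geq 0$ for every~$\ell \in \Pcal_1$ and every
labeling~$\hat{Q}$ of a set~$Q$ with~$|Q| \leq k-2$.

Below,~$v$ and~$w$ are distinct elements outside~$Q$, and we keep only terms for
which the argument of~$y$ is good.  Let~$\Omega_v$ be the affine space of labels
of~$v$ compatible with~$\hat{Q}$.  Up to a positive
factor,~$L(x_{\hat{Q}} \ell^2)$ is
\[
  a^2 y(Q) + \sum_v y(Q + v)\, \Ex[2a f_v + f_v^2] + \sum_{v \neq w} y(Q + v + w)\,
  \Ex[f_v f_w]
\]
for some~$a \in \R$ and~$f_v\colon \Omega_v \to \R$.  The expectations are over
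uniformly random extensions of~$\hat{Q}$, and in each of them the label of~$v$ is
uniform on~$\Omega_v$.

Choose an origin in each~$\Omega_v$ and expand~$f_v$ in characters.  The
constant terms contribute~$\int x_Q (a + \sum_v \Ex[f_v] x_v)^2\, d\omega \geq 0$,
and they have no cross terms with the nontrivial characters.

For nontrivial characters~$\chi$ of~$\Omega_v$ and~$\chi'$ of~$\Omega_w$, the
product~$\chi\chi'$ on compatible pairs either has mean zero or is a
constant~$\pm 1$.  In the second case we say that~$\chi$ and~$\chi'$ are
\defi{linked}.  A character~$\chi$ is linked to at most one character
of each~$\Omega_w$; let~$W$ be the set of those~$w$ for which there is one.  The
quadratic form on the nontrivial characters is diagonally dominant, and hence
positive semidefinite, if for every~$\chi$ we have
\begin{equation}\label{eq:dominant}
  \sum_{w \in W} y(Q + v + w) \leq y(Q + v).
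\end{equation}
For~$|W| \leq 2$ this follows from~\eqref{eq:spread}, so assume~$|W| \geq 3$.

If~$w \in W$, then~$\chi$ depends only on the variables shared by~$v$ and~$w$,
since these determine which labels of~$w$ are compatible.  So, up to sign,~$\chi$
is the parity of~$\sum_{e \in D_w} z(e, vw)$ for some nonempty set~$D_w$ of
checks, which we fix.  For distinct~$w, w' \in W$, the form
\[
  \sum_{e \in D_w} z(e, vw) + \sum_{e \in D_{w'}} z(e, vw')
\]
is constant on~$\Omega_v$.  Modulo variables owned by elements of~$Q$, it is
therefore the sum of the left-hand sides of the equations of~$v$ over some
set~$D$ of checks.  Comparing coefficients, we find
that~$D_w = \{\, e \in D : w \in I_e\,\}$ and likewise for~$w'$,
that~$I_e \subseteq Q + v + w + w'$ for all~$e \in D$, and
that~$\sum_{e \in D} g(e, v) = 0$.

There are at least two choices of~$w'$, so every~$e \in D_w$ has its support
inside the good set~$Q + v + w$.  Thus~$e$ comes from a rule
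and~$I_e = Q + v + w$.  Also, no support lies inside~$Q + v$,
so~$D = D_w \cup D_{w'}$.

Fix~$w \in W$ and~$e \in D_w$, and let~$(Q^*, U)$ be the rule of~$e$.  For
each~$w' \in W - w$, the term~$g(e, v)$ has to cancel.  So this rule has a
check~$e'$ with support~$Q + v + w'$ and~$g(e', v) = g(e, v)$.  If~$v$ were
in~$Q^*$, this would force~$e' = e$.  Hence~$v \in U$
and~$Q^* + v = I_e \cap I_{e'} = Q + v$.  We conclude that~$Q^* = Q$
and~$W \subseteq U - v$, and so~\eqref{eq:dominant} follows
from~\eqref{eq:balanced}.

\smallskip
\noindent\textit{Removing the extra hypothesis.}
Apply the construction to the following system on~$B \times \{0,1\}$.  Forbid
each pair~$\{v\} \times \{0,1\}$ and each lift of a forbidden set, where a lift
chooses one second coordinate for each element.  For each rule~$(Q, U)$ and each
lift~$\tilde{Q}$ of~$Q$, take the rule~$(\tilde{Q}, U \times \{0,1\})$.

Compose~$\pi$ with the projection onto~$B$.  The fibers are still cliques,
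because forbidden pairs have no labelings, and~(i) follows by summing over lifts.
For~(ii), replace each set in the support of~$\omega$ by a uniformly random lift.
This gives a lift of~$I$ the moment~$2^{-|I|} y(I)$, so the new measure is
balanced and satisfies~\eqref{eq:spread}.
\end{proof}

The next lemma lets us use weights, and it makes the modified bound exact.

\begin{lemma}\label{lem:weights}
  Let~$G = (V, E)$ be a finite graph, let~$f$ be a positive rational function
  on~$V$, and let~$\lambda$ be a rational number with~$L(\ell_f) \leq \lambda$ for
  every feasible solution~$L$ of~$\Delta_k(G)$.  If~$L' \in \Lcal_k$
  and~$L'(\ell_f) > 0$, then there is a finite graph~$G'$ with
  \[
    \Delta_k(G') = \alpha(G')\qquad\text{and}\qquad
    \Delta_k^\circ(G') \geq \frac{L'(\ell_f^2)}{\lambda L'(\ell_f)}\, \alpha(G').
  \]
\end{lemma}

\begin{proof}
After scaling,~$f$ and~$\lambda$ are integral.  Let~$G_1$ arise from~$G$ by
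replacing each vertex~$v$ by~$f(v)$ nonadjacent twins.  Restricting a feasible
solution of~$\Delta_k(G_1)$ to one twin of largest mass for each~$v$ shows
that~$\Delta_k(G_1) \leq \lambda$.  Substituting~$x_v$ for the variable of each
twin of~$v$ shows that~$\Delta_k^\circ(G_1) \geq L'(\ell_f^2) / L'(\ell_f)$.

Let~$G_2$ be the edgeless graph on~$\lambda$ vertices, and form~$G'$ by joining
every vertex of~$G_1$ to every vertex of~$G_2$.  Then~$\alpha(G') \geq \lambda$,
and extension by zero gives~$\Delta_k^\circ(G') \geq \Delta_k^\circ(G_1)$.

Let~$L$ be feasible for~$\Delta_k(G')$, and take vectors~$z_S$,
for~$S \in \Ical_1$, with inner products~$L(x_S x_T)$.  The vectors of~$G_1$ and
of~$G_2$ span orthogonal subspaces, so the projections of~$z_\emptyset$ onto them
have squared norms~$c_1$ and~$c_2$ with~$c_1 + c_2 \leq 1$.  The restriction
of~$L$ to~$G_i$ remains nonnegative on~$\Sigma_k(G_i)$ when its value at~$1$ is
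lowered to~$c_i$.
Hence~$L(N) \leq c_1 \Delta_k(G_1) + c_2 \Delta_k(G_2) \leq \lambda$.
\end{proof}


\section{Separation of the two bounds}\label{sec:lower}

\subsection{A separation at every level}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let~$B = X + z$, where~$|X| = k+1$ and~$z \notin X$.  There are no forbidden
sets, and the rules are the pairs~$(Q, X \setminus Q)$ with~$Q \subseteq B$
and~$|Q| = k-2$.  Let~$G$ be the graph from Theorem~\ref{thm:lift}
and~$\lambda = \Delta_k(G)$.

Let~$\omega$ give mass~$1$ to~$X$ and to each set~$P + z$ with~$P \subseteq X$
and~$|P| = k-1$.  Both sides of~\eqref{eq:balanced} equal~$2$ if~$z \notin Q$
and~$3$ if~$z \in Q$, so~$\omega$ is balanced.  The average size of these sets
exceeds~$k$, and therefore~$\lambda > k$.

Let~$L$ be the image under~$\pi_*$ of an optimal solution of~$\Delta_k(G)$, and
put~$p = x(X)$.  Summing~\eqref{eq:rule} over the rules with~$z \notin Q$, and
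then over those with~$z \in Q$, gives
\[
  L((p)_k) \leq L((p)_{k-1})\qquad\text{and}\qquad
  L(x_z (p)_{k-1}) \leq L(x_z (p)_{k-2}).
\]
By~\eqref{eq:falling} and Lemma~\ref{lem:chain}, we get~$L(p) \leq k$
and~$L(x_z p) \leq (k-1) L(x_z)$.  The first inequality shows that~$L(x_z) > 0$,
and the second then shows that~$L(x_z (N - \lambda)) < 0$.

By the Cauchy--Schwarz inequality,~$L(N^2) - \lambda^2 = L((N - \lambda)^2) > 0$.
Hence~$\Delta_k^\circ(G) > \lambda$.  Now apply Lemma~\ref{lem:weights}
with~$f = 1$ and a rational number strictly between~$\Delta_k(G)$
and~$\Delta_k^\circ(G)$.
\end{proof}

\subsection{An asymptotically optimal separation}

In the next system, the heavy sets violate the rules, and they are balanced by
many light sets.  The light sets lower~$\Delta_k^\circ$ only by a
factor~$1 - O(1/k)$.  With the empty set present, Cauchy--Schwarz allows only
about a fraction~$k^{-1/2}$ of this compensation.  The rules have degree~$k$, so
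the heavy sets must shrink by a factor of about~$k^{-1/(2k)}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let~$k$ be large and put
\[
  \kappa = \lceil \ln^2 k\rceil,\qquad \delta = \kappa/k,\qquad
  C = \kappa k^2 \leq k^3,\qquad m = k^9.
\]
The set~$B$ is the disjoint union of blocks~$B_1, \ldots, B_m$.  Each~$B_j$ is
the disjoint union of classes~$X_j$, $U_j$, $S_j$, $T_j$ of sizes~$m$, $k$,
$C$,~$C$.

Forbid each triple consisting of an element outside~$B_j$ and either two elements
of~$S_j$ or two elements of~$T_j$.  The rules are the pairs~$(P + v + v', U_j)$
with~$P \subseteq X_j$, $|P| = k-4$, $v \in S_j$, and~$v' \in T_j$.  Define
\[
  \xi_j = x(X_j)/m,\qquad \eta_j = x(U_j)/k,\qquad \sigma_j = x(S_j),\qquad
  \tau_j = x(T_j),
\]
and
\[
  s_j = (1 - 3\delta) \xi_j + \delta (\eta_j + \sigma_j + \tau_j),\qquad
  s = (s_1 + \cdots + s_m)/m.
\]
We will show that some balanced~$\omega$ and every admissible~$L$ satisfy
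\begin{equation}\label{eq:goal}
  \frac{\int s^2\, d\omega}{\int s\, d\omega} \geq 1 - \frac{3}{k}
  \qquad\text{and}\qquad
  L(s) \leq 1 - \frac{\ln k}{2k} + O\biggl(\frac{\ln \ln k}{k}\biggr).
\end{equation}
The result then follows from Theorem~\ref{thm:lift} and Lemma~\ref{lem:weights},
where a vertex over~$v$ is weighted by the coefficient of~$x_v$ in~$s$.

\smallskip
\noindent\textit{The balanced measure.}
Spread mass~$1$ uniformly over the sets that contain all the~$X_j$ and~$U_j$ and
exactly one element of each~$S_j$ and each~$T_j$.  On these sets~$s = 1$.  In
addition, for each~$j$ and each~$u \in U_j$, give mass~$k/C^2$
to~$X_j \cup S_j \cup T_j \cup \{u\}$.  On these
sets~$s \leq (1 + 2\delta C)/m$.

No set in the support contains a forbidden triple.  The left-hand side
of~\eqref{eq:balanced} is~$(k-1)/C^2$ and the right-hand side is~$(k+1)/C^2$.
So~$\omega$ is balanced.  The first half of~\eqref{eq:goal} follows
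from~$\int s^2\, d\omega \geq 1$ and
\[
  \int s\, d\omega \leq 1 + k^2 (1 + 2\delta C)/C^2 \leq 1 + 3/k.
\]

\smallskip
\noindent\textit{Low moments.}
Let~$L$ be admissible and~$\lambda = L(s)$.  We may assume
that~$\lambda \geq 1 - \delta$.  By averaging, we may also assume that~$L$ is
invariant under permutations of the blocks and permutations inside the classes.

Let~$|J| \leq k-2$.  From~$L(x_J (1 - x_v)^2) \geq 0$ we
get~$L(x_J x_v) \leq L(x_J)$; in particular~$L(x_I) \leq 1$ for~$|I| \leq k-1$.
If~$J \not\subseteq B_j$, then~$L(x_J \sigma_j^2) = L(x_J \sigma_j)$ because of
the forbidden triples, so the same argument applies to~$\sigma_j$, and likewise
to~$\tau_j$.  Thus
\begin{equation}\label{eq:drop}
  L(x_J \phi) \leq L(x_J)\qquad\text{if~$J \not\subseteq B_j$
    and~$\phi \in \{\xi_j, \eta_j, \sigma_j, \tau_j, s_j\}$.}
\end{equation}

Let~$Z$ be the average of~$\sigma_1, \ldots, \sigma_{m-1}$.  We
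have~$L(\sigma_i^2) \leq C L(\sigma_i)$,
and~$L(\sigma_i \sigma_j) \leq L(\sigma_i)$ for~$i \neq j$.
Hence~$L(Z)^2 \leq L(Z^2) \leq 2 L(Z)$, which gives~$L(\sigma_j) \leq 2$
and~$L(Z^2) \leq 4$.  In the same way~$L(\tau_j) \leq 2$.  Fix~$w \in X_m$.
Then~$\lambda \leq L(x_w) + 5\delta$, so~$\lambda \leq 2$
and~$L(1 - x_w) \leq 6\delta$.

From now on, omit the index~$1$ from~$\xi_1$, $\eta_1$, $\sigma_1$, $\tau_1$.  By
Cauchy--Schwarz,
\[
  L(\sigma (1 - x_w)) = L(Z (1 - x_w)) \leq \sqrt{L(Z^2)\, L(1 - x_w)} \leq
  5\sqrt{\delta}.
\]
Sum the inequality~$L(x_v (1 - x_w - x_{v'})^2) \geq 0$ over~$v \in S_1$
and~$v' \in T_1$.  Using~\eqref{eq:drop}, we obtain
\begin{equation}\label{eq:pairs}
  L(\sigma\tau) \leq C L(\sigma (1 - x_w)) + 2 L(x_w \sigma \tau) \leq
  5C\sqrt{\delta} + 2 \leq 6C \sqrt{\delta}.
\end{equation}

\smallskip
\noindent\textit{High moments.}
Put~$n_t = L(\sigma \tau \eta^2 \xi^t)$ for~$0 \leq t \leq k-4$.  Consider a
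rule~$(Q, U_1)$ with~$Q = P + v + v'$.  Combining~\eqref{eq:rule}
with~$L(x_Q (2 - x(U_1))^2) \geq 0$ gives
\[
  L(x_Q x(U_1)^2) \leq 4 L(x_Q) \leq 4 L(x_v x_{v'}).
\]
By~\eqref{eq:pairs}, it follows
that~$L(\sigma\tau\eta^2 x_P) \leq 24 \kappa \sqrt{\delta}$ for
every~$P \subseteq X_1$ with~$|P| = k-4$.

The number~$n_{k-4}$ is the average of~$L(\sigma\tau\eta^2 x_P)$, where~$P$ is
the set of entries of a tuple in~$X_1^{k-4}$.  At most a fraction~$k^2/m$ of the
tuples have a repeated entry, and each of these gives at most~$C^2$.  So
\[
  n_{k-4} \leq \beta,\qquad\text{where~$\beta = 25 \kappa^{3/2} k^{-1/2}$.}
\]

Since~$L(\sigma\tau\eta^2\xi^t (a + \xi)^2) \geq 0$ for~$t \leq k-6$ and all~$a$,
we have~$n_{t+1}^2 \leq n_t n_{t+2}$.  Also~$n_0 \leq C^2 \leq k^6$.
For~$t_0 = k - 7\kappa$, log-convexity yields
\[
  n_{t_0} \leq \beta\, (k^6/\beta)^{(7\kappa - 4)/(k-4)} = O(\beta).
\]

\smallskip
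\noindent\textit{Conclusion.}
The power~$s_1^{k-2}$ is the expectation of a product~$\Pi$ of~$k-2$ independent
random factors.  Each factor is~$\xi$ with probability~$1 - 3\delta$, and
is~$\eta$, $\sigma$, or~$\tau$ with probability~$\delta$ each.
By~\eqref{eq:drop}, deleting factors of~$\Pi$ cannot decrease~$L(s_2 \Pi)$, so
always~$L(s_2 \Pi) \leq \lambda \leq 2$.

By Chernoff's bound, with probability~$1 - e^{-\Omega(\kappa)}$ the factors
of~$\Pi$ include those of~$\sigma\tau\eta^2\xi^{t_0}$.  In that case we delete
the other factors and then~$s_2$, again by~\eqref{eq:drop}, to
get~$L(s_2 \Pi) \leq n_{t_0}$.  Therefore~$L(s_2 s_1^{k-2}) = O(\beta)$.

On the other hand, since~$L(s_1^2) \leq C^2$,
\[
  \lambda^2 \leq L(s^2) \leq L(s_1 s_2) + L(s_1^2)/m \leq L(s_1 s_2) + k^{-3}.
\]
The sequence~$L(s_2 s_1^t)$, for~$0 \leq t \leq k-2$, is log-convex for the same
reason as~$n_t$.  It starts at~$\lambda$, and its first ratio is at
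least~$(1 - 4k^{-3})\lambda$.  So~$L(s_2 s_1^{k-2}) \geq \lambda^{k-1}/2$.

Hence~$\lambda^{k-1} = O(k^{-1/2} \ln^3 k)$, and taking the~$(k-1)$th root gives
the second half of~\eqref{eq:goal}.
\end{proof}


\end{document}
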